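\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LC}{\mathcal{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{A characterization of the counting processes that preserve the DFR property of an independent random time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $N$ be a counting process with arbitrary nonnegative interarrival times. We give a necessary and sufficient condition for $N(T)$ to have a decreasing failure rate (DFR) for every DFR time $T$ independent of $N$. It is a localized inequality between the Laplace transforms of three consecutive arrival times. Under a sign condition it suffices to test failure rates with a fixed number of steps, but in general no fixed number is enough. We also give explicit sufficient conditions. One of them contains the association theorem of Bad\'{\i}a and Sang\"uesa and requires neither association nor the usual stochastic order. As applications, we prove the DFR property of the stationary number of waiting customers in every stable FIFO GI/GI/1 queue with finite means and DFR service times, and its preservation in Kijima's type II model with a constant repair degree in $[0,1]$ and a continuous lifetime with increasing failure rate.
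\end{abstract}

\section{Introduction}

A lifetime has a decreasing failure rate (DFR) when its residual life grows stochastically with age. The class is closed under mixing, which explains why it is often met in data from heterogeneous populations (Proschan \cite{pr}). It also arises for first-passage times and for waiting times in queues (Shanthikumar \cite{sh}).

Our purpose is to determine the counting processes $N$ for which $N(T)$ is DFR whenever $T$ is a DFR time independent of $N$. Preservation questions of this kind go back to Esary, Marshall and Proschan \cite{emp}. For increasing failure rates they were studied by Ross, Shanthikumar and Zhu \cite{rsz} and by Bad\'{\i}a \cite{ba}. Renewal processes preserve the DFR property \cite{bs08}, and log-convexity of the mass function is treated in \cite{bs17} for independent interarrival times. In combinatorics, Liu and Wang \cite{lw} give sufficient conditions for a triangular array to preserve log-convexity.

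Two interpretations of $N(T)$ will concern us. In maintenance, it counts the repairs of a unit during a mission of random length. In queuing theory, it represents the stationary queue length, through the distributional form of Little's law \cite{hn}.

The closest results are two theorems of Bad\'{\i}a and Sang\"uesa. Both impose a condition on the next two interarrival times $X_{n+1},X_{n+2}$, for almost every history $X_1,\dots,X_n$. In \cite[Theorem 3.1]{bs} the pair must be associated and stochastically decreasing. In \cite[Proposition 3.4]{bs12} the law of $X_{n+2}$, given also any value of $X_{n+1}$, must be stochastically smaller than the law of $X_{n+1}$. Both theorems exclude a common atom of $T$ and $X_1$ at the origin, and neither condition is necessary.

Theorem \ref{main} gives a condition that is necessary and sufficient, with no assumption on the process. It asks that the inequality required by exponential times should hold locally, after two auxiliary random variables are attached to the arrival times. Propositions \ref{sign} and \ref{nok} examine whether a finite-parameter family of times $T$ can be tested instead. Theorem \ref{resample} gives an explicit sufficient condition, one univariate comparison for each $n$, which is strictly weaker than the hypotheses of both earlier theorems. Section 5 removes the ageing assumption on the arrivals from the queuing result \cite[Corollary 4.2]{bs}. Section 6 treats a class of Markov models that includes Kijima's type II model with a constant repair degree. The definitions are collected in Section 2.

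\section{Preliminaries}

Let $X_1,X_2,\dots$ be nonnegative random variables with any joint law. Put $S_0=0$, $S_n=X_1+\dots+X_n$ and
\[
N(t)=\sup\{n:S_n\leq t\},\qquad t\geq0,
\]
where the value $\infty$ is allowed. The law of $S_n$ is denoted by $\mu_n$, and $\R_+=[0,\infty)$. Monotonicity is always understood in the weak sense.

\begin{defn}
A nonnegative random variable $T$ with survival function $\overline F(t)=P(T>t)$ is
\begin{enumerate}
\item \emph{DFR} if $\overline F$ is positive and log-convex on $\R_+$ (an atom at $0$ is allowed);
\item a \emph{$k$-step time} if it is absolutely continuous and its failure rate is a decreasing step function with at most $k$ values;
\item \emph{IFR} if, for each $x\geq0$, $\overline F(t+x)/\overline F(t)$ decreases in $t$ on $\{\overline F>0\}$.
\end{enumerate}
\end{defn}

Every $k$-step time is DFR, and the $1$-step times are the exponential ones.

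\begin{defn}
A random variable $M$ with values in $\{0,1,\dots,\infty\}$ is \emph{discrete DFR} (d-DFR) if
\[
P(M\geq n+1)^2\leq P(M\geq n)P(M\geq n+2),\qquad n\geq0.
\]
The process $N$ \emph{preserves the DFR property} if $N(T)$ is d-DFR for every DFR time $T$ independent of $N$.
\end{defn}

Let $\LC$ be the class of positive, decreasing, log-convex functions on $\R_+$. Let $\LC_k\subset\LC$ consist of the functions
\begin{equation}\label{maxexp}
f(t)=\max_{1\leq j\leq k}\gamma_je^{-\theta_jt},\qquad \gamma_j>0,\ \theta_j\geq0.
\end{equation}

\begin{rem}\label{facts}
We shall use three elementary facts.
\begin{enumerate}
\item If $f\in\LC$ and $d\geq0$, then $f(t+d)/f(t)$ increases in $t$.
\item Finite sums and bounded suprema of members of $\LC$ belong to $\LC$.
\item Each $f\in\LC$ is a pointwise limit of functions in $\bigcup_k\LC_k$ bounded by $f(0)$. To see this, interpolate $\log f$ linearly between the points $i/m$, $0\leq i\leq m^2$, continue by a constant, and let $m\to\infty$.
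\end{enumerate}
\end{rem}

\begin{defn}
For nonnegative random variables, $X\leq_{ST}Y$ (usual stochastic order) means that $P(X>t)\leq P(Y>t)$ for all $t$. We write $X\leq_{ICV}Y$ (increasing concave order) if $E\min(X,t)\leq E\min(Y,t)$ for all $t\geq0$.
\end{defn}

\begin{rem}\label{icv}
The first order implies the second. If $X\leq_{ICV}Y$, then $s+X\leq_{ICV}s+Y$ for $s\geq0$, and $Ef(X)\geq Ef(Y)$ for $f\in\LC$. For $f\in\LC_k$ the last claim follows from $f(x)=f(0)-\int_{(0,\infty)}\min(x,t)\,df'(t)$, and Remark \ref{facts} extends it to $\LC$.
\end{rem}

\section{A necessary and sufficient condition for the DFR property}

For $f\in\LC$ write $a_n(f)=Ef(S_n)$. We first reduce the problem to the inequalities
\begin{equation}\label{quad}
a_{n+1}(f)^2\leq a_n(f)\,a_{n+2}(f),
\end{equation}
and then make them linear in $f$.

\begin{lemma}\label{reduce}
For any counting process the following statements hold.
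\begin{description}
\item[a)] $N$ preserves the DFR property if and only if (\ref{quad}) holds for all $n\geq0$ and $f\in\LC$.
\item[b)] $N(T)$ is d-DFR for every independent $k$-step time $T$ if and only if (\ref{quad}) holds for all $n\geq0$ and $f\in\LC_k$.
\item[c)] For given $n$ and $f\in\LC$, (\ref{quad}) is equivalent to
\begin{equation}\label{lin}
2c\,a_{n+1}(f)\leq c^2a_n(f)+a_{n+2}(f)\quad\hbox{for all }c\in(0,1].
\end{equation}
\end{description}
\end{lemma}

{\bf Proof:} Let $T$ be DFR and put $f(t)=P(T\geq t)$. The survival function $\overline F$ is continuous on $(0,\infty)$, so $f=\overline F$ there, while $f(0)=1\geq\overline F(0)$. Raising a convex function at the left endpoint keeps it convex. Hence $f\in\LC$, and by independence
\[
P(N(T)\geq n)=P(S_n\leq T)=a_n(f),\qquad n\geq0.
\]
This gives the `if' parts of a) and b).

Conversely, let $f\in\LC$ and $\varepsilon>0$. Then $e^{-\varepsilon t}f(t)/f(0)=P(T\geq t)$ for a DFR time $T$, which is a $k$-step time when $f\in\LC_k$. The d-DFR inequalities for $N(T)$ give (\ref{quad}) as $\varepsilon\downarrow0$.

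Finally, (\ref{quad}) implies (\ref{lin}) by the arithmetic-geometric mean inequality. For the converse take $c=a_{n+1}(f)/a_n(f)$. $\quad\Box$

\medskip
The next result describes the order that $\LC$ induces on measures. It is modelled on the dilation theorems of Cartier, Fell and Meyer \cite{cfm} and Strassen \cite{st}, and the separation argument is of the same classical type. We give it in full because our measures need not have equal masses.

\begin{prop}\label{dual}
For finite measures $\alpha,\beta$ on $\R_+$, the following are equivalent.
\begin{description}
\item[a)] $\int f\,d\alpha\leq\int f\,d\beta$ for all $f\in\LC$.
\item[b)] There is a measure $\pi$ on $\R_+^2$ with second marginal $\beta$ such that, for all $\theta\geq0$ and Borel sets $B\subseteq\R_+$,
\begin{equation}\label{pi}
\int_Be^{-\theta x}\,\alpha(dx)\leq\int_{B\times\R_+}e^{-\theta y}\,\pi(dx,dy).
\end{equation}
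\end{description}
\end{prop}

{\bf Proof:} Assume b) and take $f$ as in (\ref{maxexp}). Partition $\R_+$ into Borel sets $B_j$ such that $f(x)=\gamma_je^{-\theta_jx}$ on $B_j$. Then
\[
\int f\,d\alpha\leq\sum_j\int_{B_j\times\R_+}\gamma_je^{-\theta_jy}\,\pi(dx,dy)\leq\int f(y)\,\pi(dx,dy)=\int f\,d\beta.
\]
Remark \ref{facts} and dominated convergence give a).

Now assume a). Let $\Pi$ be the set of measures on $[0,\infty]\times\R_+$ with second marginal $\beta$. It is nonempty, convex, tight and weakly closed, and therefore weakly compact. For $\theta\geq0$ and a continuous function $\phi:[0,\infty]\to\R_+$, define
\[
D_{\phi,\theta}(\pi)=\int\phi(x)e^{-\theta y}\,\pi(dx,dy)-\int\phi(x)e^{-\theta x}\,\alpha(dx).
\]
This is a continuous affine function on $\Pi$. We claim that any finite number of the closed sets $\{D_{\phi,\theta}\geq0\}$ have a common point.

Suppose that this fails for $(\phi_j,\theta_j)$, $1\leq j\leq m$. The image of $\Pi$ under $(D_{\phi_j,\theta_j})_{j\leq m}$ is then a compact convex set disjoint from $\R_+^m$. Strict separation yields $\lambda_1,\dots,\lambda_m\geq0$ with
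\begin{equation}\label{sep}
\sum_j\lambda_jD_{\phi_j,\theta_j}(\pi)<0\qquad\hbox{for all }\pi\in\Pi.
\end{equation}
Put
\[
\Phi(x,y)=\sum_j\lambda_j\phi_j(x)e^{-\theta_jy},\qquad f(y)=\max_{x\in[0,\infty]}\Phi(x,y).
\]
By Remark \ref{facts}, either $f\in\LC$ or $f\equiv0$. Let $\xi(y)$ be the smallest point at which the maximum is attained. The function $\xi$ is measurable, since $\{\xi\leq a\}=\{y:\max_{x\leq a}\Phi(x,y)=f(y)\}$ is closed. Let $\pi\in\Pi$ be the image of $\beta$ under $y\mapsto(\xi(y),y)$. For this $\pi$, the sum in (\ref{sep}) equals
\[
\int f\,d\beta-\int\Phi(x,x)\,\alpha(dx)\geq\int f\,d\beta-\int f\,d\alpha\geq0.
\]
This contradiction proves the claim.

By compactness, some $\pi\in\Pi$ satisfies $D_{\phi,\theta}(\pi)\geq0$ for all $\phi$ and $\theta$. An inequality between finite measures on $[0,\infty]$ that holds for nonnegative continuous functions holds for Borel sets, so we obtain (\ref{pi}). Finally, move the mass of $\pi$ from $x=\infty$ to $x=0$. This keeps the second marginal and can only increase the right-hand side of (\ref{pi}). $\quad\Box$

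\medskip
We can now state the main result.

\begin{theorem}\label{main}
Let $N$ be any counting process. The following are equivalent.
\begin{description}
\item[a)] $N(T)$ is d-DFR for every DFR time $T$ independent of $N$.
\item[b)] For each $n\geq0$ and $c\in(0,1]$ there are nonnegative random variables $U,U'$, defined with the process on a possibly enlarged probability space, such that
\begin{align}
&2c\,E[e^{-\theta S_{n+1}};S_{n+1}\in B]\nonumber\\
&\qquad\leq c^2E[e^{-\theta S_n};U\in B]+E[e^{-\theta S_{n+2}};U'\in B]\label{local}
\end{align}
for all $\theta\geq0$ and all Borel sets $B\subseteq\R_+$.
\end{description}
\end{theorem}

{\bf Proof:} By Lemma \ref{reduce}, a) holds if and only if, for all $n$ and $c$, the measures
\[
\alpha=2c\,\mu_{n+1},\qquad\beta=c^2\mu_n+\mu_{n+2}
\]
satisfy condition a) of Proposition \ref{dual}. It remains to see that (\ref{local}) is equivalent to the existence of the measure $\pi$ in that proposition.

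Given $U$ and $U'$, let $\pi$ be $c^2$ times the law of $(U,S_n)$ plus the law of $(U',S_{n+2})$. Given $\pi$, write $\pi(dx,dy)=Q(y,dx)\beta(dy)$ with $Q$ a probability kernel. Conditionally on the process, draw $U$ from $Q(S_n,\cdot)$ and $U'$ from $Q(S_{n+2},\cdot)$. In both cases (\ref{pi}) and (\ref{local}) are the same inequality. $\quad\Box$

\begin{rem}
For $B=\R_+$, the inequalities (\ref{local}) say exactly that $N(T)$ is d-DFR for every exponential $T$. The theorem shows that preservation for all DFR times amounts to splitting these inequalities into local ones, in a way that does not depend on $\theta$. In the necessity part, $U$ and $U'$ come from compactness and are not explicit.
\end{rem}

The simplest choice of $U$ and $U'$ gives a condition on conditional means alone.

\begin{cor}\label{means}
If $E[X_{n+1}\mid S_n]\leq E[X_n\mid S_n]$ almost surely for all $n\geq1$, then $N$ preserves the DFR property. In particular, this holds when the interarrival times form a supermartingale.
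\end{cor}

{\bf Proof:} Take $U=U'=S_{n+1}$, and let $m=E[X_{n+1}\mid S_{n+1}]\leq S_{n+1}$. By Jensen's inequality and the hypothesis,
\[
E[c^2e^{\theta X_{n+1}}+e^{-\theta X_{n+2}}\mid S_{n+1}]\geq c^2e^{\theta m}+e^{-\theta m}\geq2c.
\]
Multiply by $e^{-\theta S_{n+1}}$ and integrate over $\{S_{n+1}\in B\}$ to get (\ref{local}). $\quad\Box$

\medskip
Under a sign condition the auxiliary variables can be avoided. The proof uses the familiar comparison of a convex function with its chords, as in the sign-change arguments of \cite{ka}.

\begin{prop}\label{sign}
Let $\sigma_{n,c}=c^2\mu_n-2c\,\mu_{n+1}+\mu_{n+2}$. Suppose that, for each $n\geq0$ and $c\in(0,1]$, this signed measure is nonpositive on some union $J$ of at most $k$ intervals and nonnegative outside $J$. Then $N$ preserves the DFR property if and only if $N(T)$ is d-DFR for every independent $k$-step time $T$.
\end{prop}

{\bf Proof:} Necessity is clear. For sufficiency, by Lemma \ref{reduce} and Remark \ref{facts}, we must show that $\int f\,d\sigma_{n,c}\geq0$ for $f\in\bigcup_m\LC_m$, knowing it for $f\in\LC_k$. We may assume that $J$ is nonempty.

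To each interval $I$ of $J$, with endpoints $a\leq b$, attach a function $e_I\in\LC_1$ as follows. If $a<b<\infty$, it is the exponential that agrees with $f$ at $a$ and $b$. If $a=b$, it is a term of the maximum defining $f$ that equals $f$ at $a$. If $b=\infty$, it is the constant $f(a)$. In each case $e_I\geq f$ on $I$ and $e_I\leq f$ outside $I$.

Thus $g=\max_Ie_I\in\LC_k$ satisfies $g\geq f$ on $J$ and $g\leq f$ outside $J$. Therefore $\int f\,d\sigma_{n,c}\geq\int g\,d\sigma_{n,c}\geq0$. $\quad\Box$

\begin{cor}
Let $N$ be a nonhomogeneous Poisson process whose mean function $\Lambda$ is continuous and unbounded, with $\Lambda(0)=0$. Then $N$ preserves the DFR property if and only if $N(T)$ is d-DFR for every independent exponential $T$.
\end{cor}

{\bf Proof:} For $n\geq1$ we have $d\mu_n=\Lambda^{n-1}e^{-\Lambda}d\Lambda/(n-1)!$. Hence $\sigma_{n,c}$ has density $c^2-2c\Lambda/n+\Lambda^2/(n(n+1))$ with respect to $\mu_n$. This is a convex function of $\Lambda$, so the set where it is negative is an interval. For $n=0$ we have $\sigma_{0,c}=c^2\delta_0+(\Lambda-2c)\mu_1$, and we take $J=\{t>0:\Lambda(t)<2c\}$. Proposition \ref{sign} applies with $k=1$. $\quad\Box$

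\medskip
For general processes, Theorem \ref{main} cannot be replaced by a test with a fixed number of steps.

\begin{prop}\label{nok}
For each $k\geq1$ there is a counting process, with bounded positive integer interarrival times, such that $N(T)$ is d-DFR for every independent $k$-step time $T$ but not for some $(k+1)$-step time.
\end{prop}

{\bf Proof:} We write $\alpha f$ for $\int f\,d\alpha$.

\emph{Step 1: three finite measures.} Let $m=k+1$, $r_j=9^{j-m-1}$ and $\eta=1/(3m)$, and put
\[
\alpha_1=\sum_{j=1}^mr_j\delta_{2j-2},\qquad
\alpha_2=\sum_{j=1}^m\delta_{2j-1}+\eta\,\delta_{2m-1},\qquad
\alpha_3=\sum_{j=1}^mr_j^{-1}\delta_{2j}.
\]
We show that
\begin{equation}\label{core}
(\alpha_2f)^2\leq(\alpha_1f)(\alpha_3f),\qquad f\in\LC_k.
\end{equation}
Set $y_j=f(2j-1)$, $u_j=r_jf(2j-2)/y_j$ and $v_j=f(2j)/(r_jy_j)$. Log-convexity gives $u_jv_j\geq1$. Hence every term on the right of
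\begin{align}
(\alpha_1f)(\alpha_3f)-\Big(\sum_jy_j\Big)^2
&=\sum_jy_j^2(u_jv_j-1)\nonumber\\
&\quad+\sum_{i<j}y_iy_j(u_iv_j+u_jv_i-2)\label{expand}
\end{align}
is nonnegative.

At two of the $k+1$ points $1,3,\dots,2m-1$, the maximum in (\ref{maxexp}) is attained by the same term. By convexity, $f$ equals that term between them. So $f$ is exponential on $[2i-1,2i+1]$ for some $i<m$, which gives $v_iu_{i+1}=r_{i+1}/r_i=9$. It follows that $(u_1v_i)(u_{i+1}v_1)\geq9$, and one of these two factors is at least $3$. The term of (\ref{expand}) containing that factor is at least $y_1y_m$. On the other hand,
\[
(\alpha_2f)^2-\Big(\sum_jy_j\Big)^2\leq(2m\eta+\eta^2)y_1y_m\leq y_1y_m.
\]
This proves (\ref{core}).

Let $f^*\in\LC_m$ be such that $\log f^*$ has slope $\log r_j$ on $[2j-2,2j]$ and slope $\log r_m<0$ afterwards. For $f^*$ all the $u_j$ and $v_j$ equal $1$, so the inequality in (\ref{core}) fails.

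\emph{Step 2: three probability measures.} Write $w_i=\varepsilon^i\alpha_i(\R_+)$, and fix $\varepsilon>0$ so small that
\[
w_1\leq1/2,\qquad6w_2\leq\varepsilon r_1,\qquad w_3\leq\varepsilon^2.
\]
In particular $w_3\leq w_2\leq1/12$. For an integer $L\geq2m$ let
\[
\nu_i=\varepsilon^i\alpha_i+(1-w_i)\delta_{L+i},\qquad i=1,2,3.
\]
Since $f^*$ vanishes at infinity, we can fix $L$ with $(\nu_2f^*)^2>(\nu_1f^*)(\nu_3f^*)$.

Now let $f\in\LC_k$. Put $\ell_i=f(L+i)$, $F_i=\varepsilon^i\alpha_if$ and $G_i=F_i-w_i\ell_i\geq0$, so that
\[
\nu_if=F_i+(1-w_i)\ell_i=\ell_i+G_i.
\]
The atom of $\alpha_1$ at $0$ gives $F_1\geq6w_2f(0)$ and $G_1\geq6w_2(f(0)-\ell_1)$. Log-convexity gives $\ell_2^2\leq\ell_1\ell_3$ and $F_2\ell_2\leq w_2f(1)\ell_2\leq w_2f(0)\ell_3$. Consequently $3F_2\ell_2\leq F_1\ell_3/2$, and
\[
3G_2\ell_2\leq3w_2\big[(f(0)-\ell_1)\ell_3+\ell_1\ell_3-\ell_2^2\big]\leq G_1\ell_3+\ell_1\ell_3-\ell_2^2.
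\]
If $G_2\leq\ell_2$, then
\[
(\nu_2f)^2\leq\ell_2^2+3G_2\ell_2\leq(\ell_1+G_1)\ell_3\leq(\nu_1f)(\nu_3f).
\]
If $G_2>\ell_2$, then $F_2>\ell_2$, and (\ref{core}) gives
\[
(\nu_2f)^2\leq F_2^2+3F_2\ell_2\leq F_1(F_3+\ell_3/2)\leq(\nu_1f)(\nu_3f).
\]

\emph{Step 3: the process.} The translate of $\nu_i$ by $-i$ is carried by $[-1,L]$ and gives mass $w_i$ to $[-1,L)$. For $i=1,2$ its atom at $-1$ is at least $w_{i+1}$. The three translates therefore increase stochastically. Thus there are random variables $Y_i$ with laws $\nu_i$ such that $Y_{i+1}\geq Y_i+1$. With $M=L+3$, put $S_i=M+Y_i$ for $i=1,2,3$, and $X_n=X_3$ for $n\geq4$.

Let $f\in\LC_k$. For $n=0$, (\ref{quad}) follows from
\[
a_1(f)^2\leq f(M)^2\leq f(0)f(2M)\leq a_0(f)a_2(f).
\]
For $n=1$ it is Step 2, applied to $f(M+\cdot)\in\LC_k$. For $n\geq2$ we have $X_{n+1}=X_{n+2}$, so $f(S_{n+1})^2\leq f(S_n)f(S_{n+2})$, and the Cauchy--Schwarz inequality gives (\ref{quad}).

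Finally, there is $f\in\LC_{k+1}$ with $f(M+\cdot)=f^*$, and for this $f$ the inequality (\ref{quad}) fails at $n=1$. Lemma \ref{reduce} b) completes the proof. $\quad\Box$

\section{DFR property under increasing concave conditions on the arrival times}

We now give an explicit condition that contains the theorems of \cite{bs,bs12}. Let $H_n$ be a random vector such that $S_n$ is a function of $H_n$. For instance, $H_n$ may be the history $(X_1,\dots,X_n)$, with $H_0$ constant, or just $S_n$. It may also include unobserved variables. Let $X_{n+1}^*$ be such that, given $H_n$, the variables $X_{n+1}$ and $X_{n+1}^*$ are independent and identically distributed.

\begin{theorem}\label{resample}
Let $n\geq0$, and suppose that for some choice of $H_n$
\begin{equation}\label{res}
S_{n+2}\leq_{ICV}S_{n+1}+X_{n+1}^*.
\end{equation}
Then (\ref{quad}) holds for this $n$ and all $f\in\LC$. If (\ref{res}) holds for every $n\geq0$, then $N$ preserves the DFR property.
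\end{theorem}

{\bf Proof:} Let $f\in\LC$ and $h=E[f(S_{n+1})\mid H_n]$. By Remark \ref{facts},
\[
f(S_{n+1}+X_{n+1}^*)\geq\frac{f(S_n+X_{n+1})\,f(S_n+X_{n+1}^*)}{f(S_n)}.
\]
Given $H_n$, the right-hand side has mean $h^2/f(S_n)$. By (\ref{res}) and Remark \ref{icv},
\[
a_{n+2}(f)\geq Ef(S_{n+1}+X_{n+1}^*)\geq E[h^2/f(S_n)].
\]
As in \cite[Proposition 3.2]{bs}, we finish with the Cauchy--Schwarz inequality:
\[
a_{n+1}(f)^2=(Eh)^2\leq Ef(S_n)\,E[h^2/f(S_n)]\leq a_n(f)a_{n+2}(f).
\]
The last statement follows from Lemma \ref{reduce}. $\quad\Box$

\medskip
Condition (\ref{res}) compares two unconditional laws, so it need not hold for each history separately. The following special case does work history by history.

\begin{cor}\label{orthant}
Suppose that, for each $n\geq0$ and almost every value of $(X_1,\dots,X_n)$, a pair $(Z_1,Z_2)$ with the conditional law of $(X_{n+1},X_{n+2})$ satisfies
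\begin{equation}\label{orth}
P(Z_1\leq u,Z_2\leq v)\geq P(Z_1\leq u)P(Z_1\leq v),\qquad u,v\geq0.
\end{equation}
Then $N$ preserves the DFR property.
\end{cor}

{\bf Proof:} For any nonnegative pair,
\[
t-E\min(Z_1+Z_2,t)=\int_0^tP(Z_1\leq u,Z_2\leq t-u)\,du.
\]
Hence (\ref{orth}) gives $Z_1+Z_2\leq_{ICV}Z_1+Z_1^*$, where $Z_1^*$ is an independent copy of $Z_1$. Add the value of $S_n$ to both sides and average over the history. This is (\ref{res}) with $H_n=(X_1,\dots,X_n)$. $\quad\Box$

\begin{rem}
In \cite[Theorem 3.1]{bs} the pair $(Z_1,Z_2)$ is associated, meaning that increasing functions of it are nonnegatively correlated, and $Z_2\leq_{ST}Z_1$. The left-hand side of (\ref{orth}) is then at least $P(Z_1\leq u)P(Z_2\leq v)$, and (\ref{orth}) follows. In \cite[Proposition 3.4]{bs12} one has $P(Z_2\leq v\mid Z_1)\geq P(Z_1\leq v)$, and integration over $\{Z_1\leq u\}$ gives (\ref{orth}). So both theorems follow from Corollary \ref{orthant}, without their assumption on atoms at the origin.
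\end{rem}

For independent interarrival times, the increasing concave order is the exact condition if arrivals may be merged into batches. For $0<p\leq1$, let $N_p$ have interarrival times $\xi_nX_n$, where the $\xi_n$ are independent Bernoulli variables with mean $p$, independent of $N$. Thus $N_1=N$.

\begin{cor}\label{indep}
Let the $X_n$ be independent. Then $X_{n+1}\leq_{ICV}X_n$ for all $n\geq1$ if and only if $N_p$ preserves the DFR property for all $p\in(0,1]$.
\end{cor}

{\bf Proof:} The order passes from $(X_n)$ to $(\xi_nX_n)$, so for the direct implication it suffices to treat $p=1$. Take $X_{n+1}^*$ independent of the process. Conditioning on $S_{n+1}$ gives (\ref{res}).

Conversely, let $f(x)=e^{-\varepsilon\min(x,t)}\in\LC$ and $d_i=1-Ef(X_i)$. For the process $N_p$ we have $a_n(f)=1-p(d_1+\dots+d_n)+O(p^2)$ as $p\downarrow0$. Hence
\[
0\leq a_n(f)a_{n+2}(f)-a_{n+1}(f)^2=p(d_{n+1}-d_{n+2})+O(p^2),
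\]
and so $d_{n+2}\leq d_{n+1}$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we obtain $E\min(X_{n+2},t)\leq E\min(X_{n+1},t)$. $\quad\Box$

\begin{rem}
Let the $X_n$ be independent and uniform on $[1-b_n,1+b_n]$, where $0<b_1<b_2<\dots<1$. They decrease in the increasing concave order, so $N$ preserves the DFR property. Both earlier theorems require $X_2\leq_{ST}X_1$, which is impossible for different laws with the same finite mean.
\end{rem}

\section{An application in queuing models}

Consider a FIFO GI/GI/1 queue with interarrival times $(A_n)$ and service times $(B_n)$, where $EB_1<EA_1<\infty$. Let $T$ be the stationary waiting time and $L^*$ the time-stationary number of customers waiting for service. We use three known results.
\begin{itemize}
\item $T$ is distributed as $\sup_{j\geq0}R_j$, where $R_j=\sum_{i=1}^j(B_i-A_i)$ \cite[Ch.~X]{as}.
\item $L^*$ is distributed as $N(T)$, where $N$ is independent of $T$ and has independent interarrival times. Here $X_1$ has density $P(A_1>x)/EA_1$, and $X_2,X_3,\dots$ are distributed as $A_1$ \cite{hn}.
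\item If $B_1$ is DFR, then so is $T$ \cite[Theorem 5.3]{sh}.
\end{itemize}
In \cite[Corollary 4.2]{bs} it is shown that $L^*$ is d-DFR when $B_1$ is DFR and $A_1$ is new worse than used in expectation. The second assumption can be dropped. The proof examines the first ladder height of the random walk, an approach used for the waiting time by Szekli \cite{sz}.

\begin{cor}\label{queue}
In the queue above, if the service times are DFR, then $L^*$ is d-DFR.
\end{cor}

{\bf Proof:} Let $\overline F$ and $\overline G$ be the survival functions of $T$ and $B_1$, and let $p=\overline F(0)>0$. Since $X_1$ has a density, $a_n:=P(L^*\geq n)=E\overline F(S_n)$ for $n\geq1$. For $n\geq1$, with $H_n$ the history, the two sides of (\ref{res}) have the same law. By Theorem \ref{resample}, only $a_1^2\leq a_2$ remains to be proved.

Let $\tau=\inf\{j:R_j>0\}$, so that $P(\tau<\infty)=p$. On $\{\tau\geq j\}$ we have $A_j-R_{j-1}\geq0$. The DFR property gives $\overline G(x+y)\geq\overline G(x)\overline G(y)$ for $x,y\geq0$. Hence, for $x\geq0$,
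\[
P(\tau=j,R_j>x)=E[\overline G(x+A_j-R_{j-1});\tau\geq j]\geq\overline G(x)P(\tau=j).
\]
Summing over $j$ gives $P(\tau<\infty,R_\tau>x)\geq p\,P(B_1>x)$. This also holds trivially for $x<0$.

Let $A,B,T'$ be independent copies of $A_1,B_1,T$, independent of the walk. The strong Markov property at $\tau$ gives
\[
E\overline F(A)=P(\tau<\infty,\ R_\tau+T'>A)\geq p\,P(B+T'>A)=p^2.
\]
The last equality holds because $T$ is distributed as $\max(T'+B-A,0)$. Finally, $\overline F(x+y)\geq\overline F(x)\overline F(y)/p$ by log-convexity, and $a_1\leq p$. Therefore
\[
a_2=E\overline F(X_1+X_2)\geq a_1\,E\overline F(A)/p\geq a_1p\geq a_1^2.\quad\Box
\]

\section{Examples with dependent interarrival times}

Corollary \ref{means} covers the two examples in \cite[Section 5]{bs}, whose interarrival times decrease almost surely. It also extends the first of them. If $X_n=Y_1\cdots Y_n$ with independent nonnegative factors, it suffices that $EY_i\leq1$, instead of $Y_i\leq1$.

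We turn to Markov models in which the next interarrival time may become stochastically longer as the process evolves. Let $I\subseteq\R_+$ be an interval containing $0$. Consider a transition kernel $p(w,y)\lambda(dy)$ on $I$, with $\lambda$ $\sigma$-finite, such that
\begin{equation}\label{tp}
p(w,y)p(w',z)\geq p(w,z)p(w',y),\qquad w\leq w',\ y\leq z.
\end{equation}
Let $\psi:I\to\R_+$ be increasing. For a bounded measurable $b:\R_+\times I\to(0,\infty)$ put
\[
Kb(s,w)=\int b(s+\psi(y),y)\,p(w,y)\,\lambda(dy).
\]
We call $b$ \emph{regular} if $b(s+d,w)/b(s,w)$ increases in both $s$ and $w$ for every $d\geq0$. The next lemma is a variant of the composition argument for totally positive kernels \cite{ka}. Related monotonicity arguments for first-passage times appear in \cite{sh}.

\begin{lemma}\label{ratio}
Let $b,\tilde b$ be positive, bounded and measurable. If $b$ is regular and $\tilde b/b$ increases in both variables, then $Kb$ is regular and $K\tilde b/Kb$ increases in both variables.
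\end{lemma}

{\bf Proof:} Fix $s\leq s'$ and $w\leq w'$, and put
\[
q(y)=b(s+\psi(y),y)p(w,y),\qquad q'(y)=b(s'+\psi(y),y)p(w',y).
\]
Regularity and (\ref{tp}) give $q(y)q'(z)\geq q(z)q'(y)$ for $y\leq z$. The function $h(y)=(\tilde b/b)(s+\psi(y),y)$ is increasing and is at most $(\tilde b/b)(s'+\psi(y),y)$. Thus $\int hq\,d\lambda=K\tilde b(s,w)$ and $\int hq'\,d\lambda\leq K\tilde b(s',w')<\infty$. Integrating
\[
(h(z)-h(y))\,(q(y)q'(z)-q(z)q'(y))\geq0
\]
over $I^2$, we obtain
\[
\frac{K\tilde b(s,w)}{Kb(s,w)}=\frac{\int hq\,d\lambda}{\int q\,d\lambda}\leq\frac{\int hq'\,d\lambda}{\int q'\,d\lambda}\leq\frac{K\tilde b(s',w')}{Kb(s',w')}.
\]
Applying this with $\tilde b(s,w)=b(s+d,w)$ shows that $Kb$ is regular. $\quad\Box$

\begin{theorem}\label{markov}
Let $(W_n)$ be a Markov chain with the transition kernel above and $W_0=0$. Let $g:I\to\R_+$ be increasing, with $g(0)=0$. Let $Z^w$ have the law of $g(Y)+\psi(Y)-g(w)$, where $Y$ has law $p(w,y)\lambda(dy)$. Assume that $Z^w\geq0$ almost surely and that $Z^{w'}\leq_{ST}Z^w$ for $w\leq w'$. Then the counting process with arrival times
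\[
S_n=g(W_n)+\sum_{i=1}^n\psi(W_i)
\]
preserves the DFR property.
\end{theorem}

{\bf Proof:} Let $f\in\LC$. Put $b_0(s,w)=f(s+g(w))$ and $b_{n+1}=Kb_n$. By the Markov property, $b_n(0,0)=a_n(f)$. The function $b_0$ is regular by Remark \ref{facts}. With $t=s+g(w)$ we have
\[
b_1(s,w)/b_0(s,w)=E[f(t+Z^w)/f(t)].
\]
This increases in $s$ and $w$, because $f(t+z)/f(t)$ increases in $t$ and decreases in $z$. By Lemma \ref{ratio} and induction, each $b_n$ is regular and each $b_{n+1}/b_n$ increases in both variables.

In particular $b_{n+1}\geq\rho\,b_n$ everywhere, where $\rho=a_{n+1}(f)/a_n(f)$. Applying $K$ and evaluating at $(0,0)$ gives $a_{n+2}(f)\geq\rho\,a_{n+1}(f)$, which is (\ref{quad}). $\quad\Box$

\medskip
We apply this to virtual age models. A unit has lifetime distribution $G$ and virtual age $V_n$ after its $n$th repair, where $V_0=0$ and
\begin{equation}\label{va}
P(X_{n+1}>x\mid X_1,\dots,X_n)=\frac{\overline G(V_n+x)}{\overline G(V_n)},\quad V_{n+1}=\varphi(V_n+X_{n+1}).
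\end{equation}
The choice $\varphi(w)=qw$ is Kijima's type II model \cite{ki} with constant repair degree $q$.

\begin{cor}\label{kijima}
Let $G$ be continuous and IFR, with $G(0)=0$. Suppose that $\varphi(0)=0$ and that both $\varphi(w)$ and $w-\varphi(w)$ increase on $\R_+$. Then the process (\ref{va}) preserves the DFR property. In particular, this holds for Kijima's type II model with any constant $q\in[0,1]$.
\end{cor}

{\bf Proof:} Let $I=\{w\geq0:\overline G(w)>0\}$, $W_0=0$ and $W_n=V_{n-1}+X_n$, so that $V_n=\varphi(W_n)$. Then $(W_n)$ is a Markov chain on $I$ whose transition density with respect to $dG$ is
\[
p(w,y)={\bf 1}_{\{y>\varphi(w)\}}/\overline G(\varphi(w)).
\]
It satisfies (\ref{tp}) because $\varphi$ increases. Since $X_n=W_n-\varphi(W_{n-1})$, the arrival times have the form in Theorem \ref{markov}, with $g=\varphi$ and $\psi(w)=w-\varphi(w)$. Finally, $Z^w$ is the residual life at age $\varphi(w)$, which decreases stochastically in $w$ by the IFR property. $\quad\Box$

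\begin{rem}
Type I models with IFR lifetimes are treated in \cite[Proposition 4.1]{bs12}. For type II, \cite[Remark 4.2]{bs12} gives a counterexample with repair degrees $1$ and then $0$, so some restriction on the degrees is needed.

Corollary \ref{kijima} is not covered by either of the two earlier theorems. Take $\overline G(t)=e^{-t^2}$ and $0<q<1$. Then $E[X_2\mid X_1]$ decreases strictly in $X_1$, so $(X_1,X_2)$ is not associated. Moreover $V_2<V_1$ with positive probability. On that event, the law of $X_3$ given $(X_1,X_2)$ is strictly larger, in the usual stochastic order, than the law of $X_2$ given $X_1$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{as} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed., Springer, 2003.

\bibitem{ba} F. G. Bad\'{\i}a, Hazard rate properties of a general counting process stopped at an independent random time, \emph{J. Appl. Probab.} 48 (2011), 56--67.

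\bibitem{bs08} F. G. Bad\'{\i}a and C. Sang\"uesa, Preservation of reliability classes under mixtures of renewal processes, \emph{Probab. Engrg. Inform. Sci.} 22 (2008), 1--17.

\bibitem{bs} F. G. Bad\'{\i}a and C. Sang\"uesa, The DFR property for counting processes stopped at an independent random time, \emph{J. Appl. Probab.} 52 (2015). Results are numbered as in arXiv:1201.2545.

\bibitem{bs12} F. G. Bad\'{\i}a and C. Sang\"uesa, On the decreasing failure rate property for general counting process. Results based on conditional interarrival times, arXiv:1209.1256 (2012).

\bibitem{bs17} F. G. Bad\'{\i}a and C. Sang\"uesa, Log-convexity of counting processes evaluated at a random end of observation time with applications to queueing models, \emph{Methodol. Comput. Appl. Probab.} 19 (2017).

\bibitem{cfm} P. Cartier, J. M. G. Fell and P.-A. Meyer, Comparaison des mesures port\'ees par un ensemble convexe compact, \emph{Bull. Soc. Math. France} 92 (1964), 435--445.

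\bibitem{emp} J. D. Esary, A. W. Marshall and F. Proschan, Shock models and wear processes, \emph{Ann. Probab.} 1 (1973), 627--649.

\bibitem{hn} R. Haji and G. F. Newell, A relation between stationary queue and waiting time distributions, \emph{J. Appl. Probab.} 8 (1971), 617--620.

\bibitem{ka} S. Karlin, \emph{Total Positivity}, Vol. I, Stanford University Press, 1968.

\bibitem{ki} M. Kijima, Some results for repairable systems with general repair, \emph{J. Appl. Probab.} 26 (1989), 89--102.

\bibitem{lw} L. L. Liu and Y. Wang, On the log-convexity of combinatorial sequences, \emph{Adv. Appl. Math.} 39 (2007), 453--476.

\bibitem{pr} F. Proschan, Theoretical explanation of observed decreasing failure rate, \emph{Technometrics} 5 (1963), 375--383.

\bibitem{rsz} S. M. Ross, J. G. Shanthikumar and Z. Zhu, On increasing-failure-rate random variables, \emph{J. Appl. Probab.} 42 (2005), 797--809.

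\bibitem{sh} J. G. Shanthikumar, DFR property of first-passage times and its preservation under geometric compounding, \emph{Ann. Probab.} 16 (1988), 397--406.

\bibitem{st} V. Strassen, The existence of probability measures with given marginals, \emph{Ann. Math. Statist.} 36 (1965), 423--439.

\bibitem{sz} R. Szekli, On the concavity of the waiting-time distribution in some GI/G/1 queues, \emph{J. Appl. Probab.} 23 (1986), 555--561.

\end{thebibliography}

\end{document}
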